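# Linear Convergence of Stochastic Image Sketching without a Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ImaSk algorithm of Perelli, Schönlieb and Ehrhardt lowers the cost of image reconstruction by evaluating one randomly chosen sketch of the forward model per iteration. Its linear convergence rests on a theorem about SAGA for saddle-point problems, proved by coupling two error recursions in a Lyapunov function. We prove this theorem by a direct induction on the mean squared error, using that each vector in memory comes from an earlier iterate of geometrically distributed age. The induction has no auxiliary parameters, and it improves both the rate and the constant. We also show by an example that the specialization to ImaSk needs a correction: its constants must account for the adjoint sketches.

## 1. Introduction

Image reconstruction from noisy linear measurements, as in computed tomography (CT), is often posed as

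$$\min_{\mathbf x\in\mathbb R^d}\ \tfrac12\|\mathbf K\mathbf x-\mathbf b\|^2+R(\mathbf x),\tag{1}$$

with forward model $\mathbf K\in\mathbb R^{m\times d}$, data $\mathbf b$ and a convex regularizer $R$. Products with $\mathbf K$ and $\mathbf K^T$ usually dominate the cost. Perelli, Schönlieb and Ehrhardt [10] replace them by products with random image-domain sketches and control the resulting noise with the memory of SAGA [3]. Their algorithm, ImaSk, is an instance of SAGA for saddle-point problems, which goes back to Balamurugan and Bach [1].

The usual analysis of SAGA tracks the error of the iterate and the error of the memory. One derives a recursion for each and finds a weighted sum that contracts. This is the route of [10], of the frameworks [2, 7], and of the recent short proof for minimization in [4].

A second line of work regards the memory as delayed information. Leblond, Pedregosa and Lacoste-Julien [9] express the memory error as a geometrically weighted sum over past iterates, and then construct a Lyapunov function from the whole history. The same formula appears in [4, eq. (12)] as an interpretation of a completed proof. Zhu, Heath and Mitra [11] bound the delays with high probability and use a Lyapunov function on a moving window. For deterministic methods with bounded delays, linear rates have been obtained from a scalar delay inequality solved by induction [5, 6].

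### 1.1. Contribution

We prove the general convergence theorem [10, Theorem 3.4], for all its parameters and with its explicit constant, without a Lyapunov function. The ingredients are known: the splitting of the gradient estimator at the solution [3, 8], the geometric age of the memory [9], and induction over delayed terms [5, 6]. Our observation is that here they close on the mean squared error alone. The resulting bound is stronger than that of [10], and the choice of step-size reduces to one scalar inequality.

The statement for ImaSk in [10, Theorem 2.1] omits the adjoint sketches from its constants. We prove it with the constants that the general theorem supplies, and show in section 4 that the printed version is false for general sketches.

## 2. ImaSk Algorithm

### 2.1. The Proof in a Nutshell

Suppose the mean squared error has decayed like $\theta^k$ up to the present iteration. A stored vector that is $s$ iterations old then comes from an iterate whose error bound is larger by the factor $\theta^{-s}$. The probability of that age decays at least like $q^s$, where

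$$q:=1-\min_i p_i$$

and the $p_i$ are the sampling probabilities. If $q<\theta$, the sum over all ages is a convergent geometric series. Thus the induction hypothesis already controls the memory.

### 2.2. The Algorithm

Let $R$ be proper, lower semicontinuous and $\mu$-strongly convex. Let $p_1,\dots,p_r$ be positive probabilities, and let $\mathbf K_i=\mathbf K\mathbf S_i$ with $\sum_i p_i\mathbf S_i=\mathbf I$. ImaSk starts from $\mathbf x^0,\mathbf y^0$ and the memory $\phi_j^0=\mathbf K_j^T\mathbf y^0$, $\psi_j^0=\mathbf K_j\mathbf x^0$. (The listing in [10] interchanges these two expressions; the dimensions force this reading.) Given a step-size $\sigma>0$, iteration $k$ draws $i=i_k$ from $p$, independently of the past, and sets

$$\begin{aligned}
\xi^k&=\mathbf K_i^T\mathbf y^k-\phi_i^k+\textstyle\sum_jp_j\phi_j^k, &\qquad \mathbf x^{k+1}&=\operatorname{prox}_{\sigma\mu^{-1}R}(\mathbf x^k-\sigma\mu^{-1}\xi^k),\\
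\zeta^k&=\mathbf K_i\mathbf x^k-\psi_i^k+\textstyle\sum_jp_j\psi_j^k, & \mathbf y^{k+1}&=(1+\sigma)^{-1}(\mathbf y^k+\sigma\zeta^k-\sigma\mathbf b).
\end{aligned}\tag{2}$$

It then overwrites $\phi_i$ with $\mathbf K_i^T\mathbf y^k$ and $\psi_i$ with $\mathbf K_i\mathbf x^k$. We measure the sketches by

$$\kappa_\nu^2:=\max\Big(\Big\|\sum_ip_i^\nu\,\mathbf K_i^T\mathbf K_i\Big\|,\ \Big\|\sum_ip_i^\nu\,\mathbf K_i\mathbf K_i^T\Big\|\Big),\qquad \nu=1,2.\tag{3}$$

**Theorem 2.1.** *Let $\mathbf x^*$ solve (1). There is a constant $C$ such that, for all $a,b>0$ and $k\ge0$, we have $\mathbb E\|\mathbf x^k-\mathbf x^*\|^2\le\theta^kC$ with*

$$\theta=\max\left(\frac{\mu+\sigma^2(\|\mathbf K\|^2+(1+a)\kappa_1^2)}{\mu(1+\sigma)^2}+\frac b\mu\kappa_2^2,\ \ \frac{(1+a^{-1})\sigma^2}{b(1+\sigma)^2}+q\right).\tag{4}$$

*The same holds with the term $\|\mathbf K\|^2$ deleted.*

In [10, Theorem 2.1], $\kappa_\nu^2$ is replaced by the first norm in (3), which is $\|\bar{\mathbf K}_\nu\|^2$ in the notation used there. (We read the printed $\|\bar{\mathbf K}_2\mathbf x\|$ as $\|\bar{\mathbf K}_2\|$.) We deduce Theorem 2.1 from the general result in section 3.3.

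## 3. Randomized Algorithm for Saddle-Point Problems

### 3.1. SAGA in the Joint Variable

Let $\mathcal X,\mathcal Y$ be real Hilbert spaces and $\mathbf A_1,\dots,\mathbf A_n:\mathcal X\to\mathcal Y$ bounded linear operators. Let $g$ and $f^*$ be proper, lower semicontinuous and $1$-strongly convex. The normalized problem of [10] is

$$\min_{\mathbf x\in\mathcal X}\max_{\mathbf y\in\mathcal Y}\ \sum_{i=1}^n\langle\mathbf y,\mathbf A_i\mathbf x\rangle-f^*(\mathbf y)+g(\mathbf x).$$

For $\mathbf z=(\mathbf x,\mathbf y)$, put $h(\mathbf z)=g(\mathbf x)+f^*(\mathbf y)$, $\mathbf B_i\mathbf z=(\mathbf A_i^*\mathbf y,-\mathbf A_i\mathbf x)$ and $\mathbf B=\sum_i\mathbf B_i$. Then $\langle\mathbf z,\mathbf B\mathbf z\rangle=0$, and the saddle point $\mathbf z^*$ is characterized by $-\mathbf B\mathbf z^*\in\partial h(\mathbf z^*)$.

The method starts from a point $\mathbf z^0$ and the memory $\mathbf g_j^0=\mathbf B_j\mathbf z^0$. With independent draws $i=i_k$ from positive probabilities $p_1,\dots,p_n$, it sets

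$$\mathbf z^{k+1}=\operatorname{prox}_{\sigma h}\Big(\mathbf z^k-\sigma\Big[\frac{\mathbf B_i\mathbf z^k-\mathbf g_i^k}{p_i}+\sum_j\mathbf g_j^k\Big]\Big),\qquad
\mathbf g_j^{k+1}=\begin{cases}\mathbf B_j\mathbf z^k,&j=i,\\ \mathbf g_j^k,&j\ne i.\end{cases}\tag{5}$$

As in [10], let

$$\bar L_p^2=\sup_{\|\mathbf z\|\le1}\sum_ip_i^{-1}\|\mathbf B_i\mathbf z\|^2,\qquad \bar L^2=\sup_{\|\mathbf z\|\le1}\sum_i\|\mathbf B_i\mathbf z\|^2.$$

We write $\mathbb E_k$ for the expectation given $i_0,\dots,i_{k-1}$, and $\|\mathbf w\|_{L^2}^2=\mathbb E\|\mathbf w\|^2$.

### 3.2. Convergence Analysis

**Theorem 3.1.** *If $\theta\in(q,1]$ satisfies*

$$1+\sigma^2\Big(\bar L_p+\frac{\bar L}{\sqrt{\theta-q}}\Big)^2\le(1+\sigma)^2\,\theta,\tag{6}$$

*then $\mathbb E\|\mathbf z^k-\mathbf z^*\|^2\le\theta^k\|\mathbf z^0-\mathbf z^*\|^2$ for all $k\ge0$.*

*Proof.* Set $\mathbf z^l=\mathbf z^0$ for $l<0$, and let $\mathbf e^l=\mathbf z^l-\mathbf z^*$ and $\delta_l=\mathbb E\|\mathbf e^l\|^2$. Fix $k\ge0$ and write $i=i_k$. The square bracket in (5) equals $\mathbf B\mathbf z^*+\mathbf v$, where

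$$\mathbf v=p_i^{-1}\mathbf B_i\mathbf e^k-(\mathbf u-\mathbb E_k\mathbf u),\qquad \mathbf u=p_i^{-1}(\mathbf g_i^k-\mathbf B_i\mathbf z^*).$$

*One step.* By (5), $\sigma^{-1}(\mathbf e^k-\mathbf e^{k+1})-\mathbf v-\mathbf B\mathbf z^*\in\partial h(\mathbf z^{k+1})$. Since $-\mathbf B\mathbf z^*\in\partial h(\mathbf z^*)$, strong monotonicity of $\partial h$ gives $(1+\sigma)\|\mathbf e^{k+1}\|^2\le\langle\mathbf e^k-\sigma\mathbf v,\mathbf e^{k+1}\rangle$. Hence $(1+\sigma)\|\mathbf e^{k+1}\|\le\|\mathbf e^k-\sigma\mathbf v\|$. Now $\mathbb E_k\mathbf v=\mathbf B\mathbf e^k$ is orthogonal to $\mathbf e^k$, and centering $\mathbf u$ does not increase its $L^2$ norm. Therefore

$$(1+\sigma)^2\delta_{k+1}\le\delta_k+\sigma^2\|\mathbf v\|_{L^2}^2\le\delta_k+\sigma^2\big(\bar L_p\sqrt{\delta_k}+\|\mathbf u\|_{L^2}\big)^2.\tag{7}$$

*Age of the memory.* For $1\le s\le k$, the last draw of $j$ before iteration $k$ occurs at iteration $k-s$ with probability $p_j(1-p_j)^{s-1}$, and then $\mathbf g_j^k=\mathbf B_j\mathbf z^{k-s}$. This event depends only on $i_{k-s},\dots,i_{k-1}$, so it is independent of $\mathbf z^{k-s}$. With the remaining probability, $\sum_{s>k}p_j(1-p_j)^{s-1}$, the entry is still $\mathbf B_j\mathbf z^0$. Thus

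$$\|\mathbf u\|_{L^2}^2=\sum_j\frac{\mathbb E\|\mathbf g_j^k-\mathbf B_j\mathbf z^*\|^2}{p_j}=\sum_{s\ge1}\sum_j(1-p_j)^{s-1}\,\mathbb E\|\mathbf B_j\mathbf e^{k-s}\|^2\le\bar L^2\sum_{s\ge1}q^{s-1}\delta_{k-s}.\tag{8}$$

*Induction.* The bound $\delta_l\le\theta^l\delta_0$ holds for $l\le0$ because $\theta\le1$. If it holds for all $l\le k$, then (8) gives $\|\mathbf u\|_{L^2}^2\le\bar L^2\theta^k\delta_0/(\theta-q)$. By (7) and (6), $\delta_{k+1}\le\theta^{k+1}\delta_0$. ∎

The following is [10, Theorem 3.4], where $L=\|\mathbf B\|$. Here $L$ may be any nonnegative number, including zero.

**Corollary 3.2.** *Let $a,b>0$, let $\Gamma=\sum_jp_j^{-1}\|\mathbf B_j\mathbf z^*-\mathbf g_j^0\|^2$, and put*

$$\theta=\max\left(\frac{1+\sigma^2(L^2+(1+a)\bar L_p^2)}{(1+\sigma)^2}+b\bar L^2,\ \ \frac{(1+a^{-1})\sigma^2}{b(1+\sigma)^2}+q\right).$$

*Then $\mathbb E\|\mathbf z^k-\mathbf z^*\|^2\le\theta^k\big(\|\mathbf z^0-\mathbf z^*\|^2+b\Gamma\big)$ for all $k\ge0$. If $\theta\le1$, the term $b\Gamma$ can be omitted.*

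*Proof.* Let $\alpha=\frac{1+\sigma^2(1+a)\bar L_p^2}{(1+\sigma)^2}$ and $\beta=\frac{(1+a^{-1})\sigma^2}{(1+\sigma)^2}$. The definition of $\theta$ gives $0<\beta\le b(\theta-q)$ and

$$\alpha+\frac{\beta\bar L^2}{\theta-q}\le\alpha+b\bar L^2\le\theta.$$

This implies (6) by Young's inequality $(s+t)^2\le(1+a)s^2+(1+a^{-1})t^2$. So Theorem 3.1 settles the case $\theta\le1$.

For $\theta>1$ the claim is only a growth bound, which we include for completeness. Estimates (7) and (8) do not involve $\theta$. The terms with $s>k$ in the double sum in (8) add up to at most $q^k\Gamma$. With $m_k=\max_{0\le l\le k}\theta^{-l}\delta_l$, Young's inequality in (7) gives

$$\delta_{k+1}\le\Big(\alpha+\frac{\beta\bar L^2}{\theta-q}\Big)\theta^km_k+\beta q^k\Gamma\le\theta^{k+1}m_k+b(\theta-q)q^k\Gamma.$$

Hence $m_{k+1}-m_k\le b\Gamma(1-q/\theta)(q/\theta)^k$, and summing yields $m_k\le\delta_0+b\Gamma$. ∎

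### 3.3. Normalization

*Proof of Theorem 2.1.* Choose

$$g=R(\mu^{-1/2}\,\cdot\,),\qquad f^*=\tfrac12\|\cdot\|^2+\langle\mathbf b,\cdot\rangle,\qquad \mathbf A_i=\mu^{-1/2}p_i\mathbf K_i.$$

The saddle point is $\mathbf z^*=(\mu^{1/2}\mathbf x^*,\mathbf K\mathbf x^*-\mathbf b)$. In the variables $\mathbf z^k=(\mu^{1/2}\mathbf x^k,\mathbf y^k)$ and $\mathbf g_j^k=p_j(\mu^{-1/2}\phi_j^k,-\psi_j^k)$, the bracket in (5) is $(\mu^{-1/2}\xi^k,-\zeta^k)$, and (5) becomes (2). For $\nu=1,2$,

$$\sum_ip_i^{\nu-2}\|\mathbf B_i(\mathbf x,\mathbf y)\|^2=\frac1\mu\sum_ip_i^\nu\big(\|\mathbf K_i\mathbf x\|^2+\|\mathbf K_i^T\mathbf y\|^2\big).$$

Thus $\bar L_p^2=\kappa_1^2/\mu$ and $\bar L^2=\kappa_2^2/\mu$. Corollary 3.2, with $L^2=\|\mathbf K\|^2/\mu$ or $L=0$, gives the claim with $C=(\|\mathbf z^0-\mathbf z^*\|^2+b\Gamma)/\mu$.

It remains to make $C$ independent of $b$. If $\mathbf K=0$, then $\Gamma=0$. Otherwise $\kappa_1,\kappa_2>0$, so (4), as a function of $(a,b)\in(0,\infty)^2$, has compact sublevel sets and attains its minimum. The constant for a minimizing pair serves for all pairs. ∎

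### 3.4. Admissible and Optimal Step-Sizes

Write $M(\theta)=\bar L_p+\bar L/\sqrt{\theta-q}$ and assume $\bar L>0$.

**Proposition 3.3.** *Condition (6) holds for some $\theta\in(q,1)$ if and only if $\sigma(M(1)^2-1)<2$. The smallest $\theta$ allowed by (6) over all step-sizes is the unique root in $(q,1)$ of $\theta=M(\theta)^2/(1+M(\theta)^2)$. It is attained at $\sigma=M(\theta)^{-2}$.*

*Proof.* The function $M$ is continuous and decreasing. So (6) holds for some $\theta<1$ exactly when it holds strictly at $\theta=1$, which is the first claim. For fixed $M$, the minimum of $(1+\sigma^2M^2)/(1+\sigma)^2$ is $M^2/(1+M^2)$, attained at $\sigma=M^{-2}$. As $\theta$ increases from $q$ to $1$, this minimum decreases continuously from $1$, so it crosses $\theta$ exactly once. ∎

For uniform sampling, $M(1)=2\bar L_p$, and the condition reads $\sigma(4\bar L_p^2-1)<2$.

## 4. Necessity of the Adjoint Norms

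This section explains the maximum in (3). It is not used in the proofs above.

**Proposition 4.1.** *There is an instance of (2) for which $\mathbb E\|\mathbf x^k\|^2$ is unbounded, although (4) gives $\theta<1$ for some $a,b>0$ when only the first norm in (3) is kept.*

*Proof.* Take $m=1$, $d=128^2$, $R=\frac12\|\cdot\|^2$, $\mu=\sigma=1$, $\mathbf b=1$ and zero initial values. Let $\mathbf c_1,\dots,\mathbf c_d$ be the standard basis. Let $\mathbf n_i$ run through the $2d$ vectors $\pm\sqrt d\,\mathbf c_j$, each with probability $p=1/(2d)$. These vectors have mean zero and covariance $\mathbf I$. With $t=1/3$, put

$$\mathbf K=t\mathbf c_1^T,\qquad \mathbf S_i=\mathbf I+\mathbf c_1\mathbf n_i^T,\qquad \mathbf K_i=t(\mathbf c_1+\mathbf n_i)^T.$$

The first norm in (3) is $2t^2$ for $\nu=1$ and $2pt^2$ for $\nu=2$. With these values, $a=1$ and $b=1/p$ give $\theta=\max(11/18,\,1-p/2)<1$.

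Every nonzero entry of the memory was written at a different earlier iteration. Hence

$$\mathbb E\|\phi^k_{i_k}\|^2\le p(d+1)t^2\sum_{l<k}\mathbb E|\mathbf y^l|^2,\qquad \mathbb E|\psi^k_{i_k}|^2\le2pt^2\sum_{l<k}\mathbb E\|\mathbf x^l\|^2.\tag{9}$$

Suppose that $\mathbb E\|\mathbf x^k\|^2$ is bounded. Then (9) and (2) show that $\mathbb E|\zeta^k|^2$, and hence $\mathbb E|\mathbf y^k|^2$, grow at most linearly. Give random sequences the norm $(\sum_{k\ge0}2^{-k}\mathbb E\|\mathbf w^k\|^2)^{1/2}$. The norms $X$ of $(\mathbf x^k)$ and $Y$ of $(\mathbf y^k)$ are then finite, and $Y>0$ because $\mathbf y^1=-1/2$. By (9), the norms of $(\phi^k_{i_k})$ and $(\psi^k_{i_k})$ are at most $tY$ and $tX/\sqrt d$.

Subtracting conditional expectations in (2) gives

$$t\,\mathbf n_{i_k}\mathbf y^k=(\mathrm{Id}-\mathbb E_k)(\phi^k_{i_k}-2\mathbf x^{k+1}),\qquad t\,\mathbf n_{i_k}^T\mathbf x^k=(\mathrm{Id}-\mathbb E_k)(\psi^k_{i_k}+2\mathbf y^{k+1}).$$

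Centering does not increase the norm, and the shifted sequences $(\mathbf x^{k+1})$ and $(\mathbf y^{k+1})$ have norms $\sqrt2X$ and $\sqrt2Y$. Therefore

$$t\sqrt d\,Y\le tY+\sqrt8\,X,\qquad tX\le tX/\sqrt d+\sqrt8\,Y.$$

Eliminating $X$ gives $(127^2/128)\,Y\le72\,Y$, which contradicts $0<Y<\infty$. ∎

**Remark 4.2.** The example satisfies the hypothesis $\sum_ip_i\mathbf S_i=\mathbf I$ of [10, Theorem 2.1], but it does not use the block averages chosen for the experiments there. We do not decide whether the printed rate holds for that family. For it, $\|\mathbf S_i\|\le1$ when $i<r$, so

$$\Big\|\sum_ip_i\mathbf K_i\mathbf K_i^T\Big\|\le\|\mathbf K\|^2+p_r\|\mathbf K_r\|^2\le2\Big\|\sum_ip_i\mathbf K_i^T\mathbf K_i\Big\|.$$

Under uniform sampling, the correction therefore enlarges each squared constant by a factor of at most two.

## 5. Discussion

Theorem 3.1 shares three elementary facts with the proof in [10]: the proximal map contracts, $\mathbf B$ is skew-symmetric, and a variance is at most the second moment. The following parts of that proof are no longer needed.

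- **The separate estimate of the mean step.** In [10] the step is split into its mean and its fluctuation, and each is bounded on its own. This counts $\|\mathbf B\mathbf e^k\|^2$ twice. The single estimate (7) replaces both bounds and removes $\|\mathbf B\|$ from the proof and the rate.
- **The Lyapunov function.** Formula (8) bounds the memory by errors that the induction already controls, so no second quantity has to contract. This also removes the initial memory error from the constant when $\theta\le1$.
- **The parameters $a$ and $b$.** They enter only when the result is translated into the form of [10]. The step-size analysis needs neither them nor the reparametrizations in [10, sections 3.5 and 3.6].

## 6. Conclusion

Linear convergence of SAGA for bilinear saddle-point problems follows from one proximal inequality and one geometric series. This recovers the general theorem of [10] with a smaller rate and constant. It also gives the convergence theorem for ImaSk, once the adjoint sketches are included in its constants.

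## References

[1] P. Balamurugan and F. Bach, *Stochastic variance reduction methods for saddle-point problems*, NeurIPS, 2016. arXiv:1605.06398.

[2] A. Beznosikov, E. Gorbunov, H. Berard, and N. Loizou, *Stochastic gradient descent-ascent: Unified theory and new efficient methods*, AISTATS, 2023. arXiv:2202.07262.

[3] A. Defazio, F. Bach, and S. Lacoste-Julien, *SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives*, NeurIPS, 2014. arXiv:1407.0202.

[4] K. Fareed and A. Lodhi, *Variance reduction note 6: The convergence of SAGA*, arXiv:2611.33782, 2026.

[5] H. R. Feyzmahdavian, A. Aytekin, and M. Johansson, *A delayed proximal gradient method with linear convergence rate*, IEEE International Workshop on Machine Learning for Signal Processing, 2014.

[6] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo, *On the convergence rate of incremental aggregated gradient algorithms*, SIAM J. Optim., 27 (2017), pp. 1035–1048.

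[7] T. Hofmann, A. Lucchi, S. Lacoste-Julien, and B. McWilliams, *Variance reduced stochastic gradient descent with neighbors*, NeurIPS, 2015.

[8] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, NeurIPS, 2013.

[9] R. Leblond, F. Pedregosa, and S. Lacoste-Julien, *Improved asynchronous parallel optimization analysis for stochastic incremental methods*, J. Mach. Learn. Res., 19 (2018). arXiv:1801.03749.

[10] A. Perelli, C.-B. Schönlieb, and M. J. Ehrhardt, *Stochastic multiresolution image sketching for inverse imaging problems*, arXiv:2412.10249, 2024.

[11] F. Zhu, R. W. Heath Jr., and A. Mitra, *A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms*, ICML, 2026. arXiv:2602.05304.
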